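# Penalty Updates Alone Make ADMM Converge Linearly on Semidefinite Programs with a Strictly Complementary Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers (ADMM) can stall on a semidefinite program (SDP) even when a strictly complementary solution exists. The second-order model of Kang and Yang predicts that the residuals in such a stall do not respond to the penalty parameter, and it leaves open whether any general penalty rule can help. We prove that one can. A single problem-independent schedule, constant except for rare pulses of slowly growing height, makes the unmodified iteration converge R-linearly from every initial point on every SDP that has a strictly complementary solution. With a residual test, only finitely many pulses are used. The same schedule works for the primal–dual hybrid gradient method.

Two lower bounds show that the result is sharp. (i) For every prescribed penalty interval there is a $6\times6$ SDP with a strictly complementary solution on which every rule confined to that interval has error $\Theta(1/k)$, from an open set of initial points. (ii) Strict complementarity can be weakened to a tangency condition at one maximally complementary solution. This condition is necessary for linear convergence from every initial point, among all rules for which the logarithm of the penalty has total variation $o(\log k)$.

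## 1 Introduction

We study the primal–dual pair
$$
\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad
\max\{b^{\mathsf T}y:\ \mathcal A^*y+S=C,\ S\succeq0\}. \tag{1}
$$
All matrices lie in the space $\mathbb E$ of symmetric $n\times n$ matrices with a fixed block-diagonal pattern. A single block is allowed. A pair $(X,S)$ is *complementary* if $X,S\succeq0$ and $XS=0$. It is a *Karush–Kuhn–Tucker (KKT) pair* if it also satisfies the linear constraints for some $y$. The KKT pairs form a product $\mathcal X_\star\times\mathcal S_\star$ of closed convex sets. A KKT pair is *strictly complementary* if $X+S\succ0$.

**ADMM for SDP.** With penalty parameters $\sigma_k>0$ and any initial point $(X_0,S_0)\in\mathbb E^2$, the method of [18] is
$$
\begin{aligned}
y_{k+1}&=(\mathcal A\mathcal A^*)^{-1}\big(\sigma_k^{-1}(b-\mathcal AX_k)-\mathcal A(S_k-C)\big),\\
S_{k+1}&=\Pi_+(C-\mathcal A^*y_{k+1}-\sigma_k^{-1}X_k),\\
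X_{k+1}&=X_k+\sigma_k(S_{k+1}+\mathcal A^*y_{k+1}-C).
\end{aligned}\tag{2}
$$
Here $\Pi_+$ projects onto the positive semidefinite cone. Changing $\sigma_k$ is free, since $\mathcal A\mathcal A^*$ need not be factored again.

**One-dimensional criteria.** Let $\mathcal P$ and $\mathcal P^\perp$ be the orthogonal projections onto $\operatorname{ran}\mathcal A^*$ and $\ker\mathcal A$. Fix $\widetilde X$ with $\mathcal A\widetilde X=b$, and put
$$
p_k:=\mathcal P(X_k-\widetilde X),\qquad q_k:=\mathcal P^\perp(S_k-C),\qquad r_k:=\|p_k\|+\|q_k\|. \tag{3}
$$
For $k\ge1$ the pair $(X_k,S_k)$ is complementary, so $r_k$ is its KKT residual. Its distance to $\mathcal X_\star\times\mathcal S_\star$ is denoted by $d_k$.

### 1.1 ADMM for SDP: Can the Penalty Parameter End a Stall?

With a fixed penalty, ADMM converges linearly if its *limit* is strictly complementary [12]. The user has no control over this limit. It may be rank deficient even though strictly complementary solutions exist.

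Kang and Yang [13] described the dynamics near such a point. The first-order update vanishes on a cone of directions, and on that cone the iterates follow a second-order drift. The primal part of the drift is proportional to $\sigma$ and the dual part to $1/\sigma$, while both infeasibilities are independent of $\sigma$. Residual balancing therefore receives no feedback, and speeding up one side slows down the other. They suggest a direction for the update when one side has a unique solution, and leave the design of a general rule open [13, §9.3 and §12].

We ask whether the scalar $\sigma$ is enough to remove these stalls, and exactly when it is.

### 1.2 Contributions

**A universal schedule with linear convergence.** Fix any $\sigma>0$, let $K_j=2^{j^2+1}$, and take
$$
\sigma_k=\begin{cases}j^2\sigma,&K_j\le k<K_j+\lceil K_j/j\rceil\ \text{ for some }j\ge1,\\ \sigma,&\text{otherwise.}\end{cases}\tag{4}
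$$
If (1) has a strictly complementary solution, then (2) converges R-linearly from every initial point (Theorem 1). No assumption is made on the limit, and neither Slater's condition nor bounded solution sets are needed. The pulse heights may grow arbitrarily slowly. If pulses are skipped when the residual is small, the penalty changes only finitely often. The result also holds for the primal–dual hybrid gradient method (PDHG).

**Bounded penalties cannot work.** For each interval $[1/\Lambda,\Lambda]$ we construct an SDP with a strictly complementary solution and an open set of initial points from which *every* penalty sequence in that interval gives $d_k=\Theta(1/k)$ (Theorem 2). This covers every adaptive rule clipped to a preset range, including one that knows the solution.

**The exact class of problems.** Theorem 1 needs only that the stalled directions at one maximally complementary solution be tangent to the solution set. If this fails, no rule for which $\log\sigma_k$ has variation $o(\log k)$ can guarantee an error better than $k^{-1-o(1)}$ (Theorem 3). Thus (4) converges linearly from every initial point whenever any such rule does.

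**Crossed primal–dual budgets.** The main new estimate is Proposition 2. If $(\bar X,\bar S)$ is the limit, then up to lower-order terms
$$
\sum_{i\ge k}\sigma_i\|S_{i+1}-\bar S\|^2\lesssim\|X_k-\bar X\|,\qquad
\sum_{i\ge k}\sigma_i^{-1}\|X_{i+1}-\bar X\|^2\lesssim\|S_k-\bar S\|.
$$
A pulse nearly freezes the dual error while multiplying its weight in the first sum. In a stalled run, a high enough pulse would violate that inequality.

### 1.3 Limitations

The rates are asymptotic. Their constants depend on the problem and the initial point, and we do not bound the time at which the linear phase begins. Long finite plateaus such as those of [14] are not excluded. Theorem 3 says nothing about penalties of larger variation. We report no numerical experiments. Section 6.4 is interpretive and is not used in any proof.

### 1.4 Notation

Matrix norms are Frobenius norms. For a closed convex cone $\mathcal C$ with projection $\Pi_{\mathcal C}$, we use
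$$\|\Pi_{\mathcal C}(x)\|=\max\{\langle H,x\rangle:H\in\mathcal C,\ \|H\|\le1\}.$$
The letters $M$ and $c$ denote positive constants that may change from line to line. They may depend on the run, but never on an iteration index or pulse index. R-linear convergence means an error of at most $M\theta^k$ for some $\theta<1$. *Primal–dual symmetry* exchanges $(X,\widetilde X,\ker\mathcal A,\sigma_k)$ with $(S,C,\operatorname{ran}\mathcal A^*,\sigma_k^{-1})$.

### 1.5 Outline

Section 2 reviews related work, and §3 gives exact identities for a varying penalty. Section 4 shows that a run either contracts or stalls permanently. The budgets are proved in §5 and used in §6 to exclude stalls. Section 7 contains the lower bounds. Sections 8 and 9 give open questions and conclusions.

## 2 Related Work

**Linear convergence of splitting methods for SDP.** Known results for ADMM and PDHG assume an error bound [8] or strict complementarity [5, 10, 12] at the limit. Kang [11] treats SDPs with compact solution sets and a strictly complementary solution. He shows that a uniform error bound holds exactly when the stalled directions are tangent to the solution set at *every* KKT pair. Our theorem applies when that property fails. The complementarity identity in Lemma 1 and the product estimates in Lemma 3 have close analogues in [11].

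**Selecting a regular solution.** The closest result in its conclusion is due to Ding and Yang [6]. They obtain global linear convergence whenever a strictly complementary solution exists, using a new Bregman method whose log-determinant kernel selects such a solution. We keep the standard Euclidean iteration and vary only its scalar parameter. Our hypothesis is weaker, and our proof does not need the limit to be strictly complementary. Their method contracts at every step, whereas our rate is R-linear.

**Penalty and stepsize rules.** Residual balancing goes back to He, Yang and Wang [9], and Wohlberg [19] discusses its shortcomings. Other adaptive rules appear in [15, 20]. The usual convergence proofs require summable changes and do not establish a better order of convergence than a fixed penalty gives. Occasional long steps are known to accelerate gradient descent [1, 7]. Our pulses are similar in spirit, although the mechanism differs.

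**Limit dynamics.** Three ideas come from [13]: the primal and dual stall cones, the opposite scaling of the two drifts, and the use of a strictly complementary solution as a test matrix. We use them in inequalities for the actual iterates. The proof of Lemma 2 adapts the Łojasiewicz argument of Borwein, Li and Tam [3].

## 3 Exact Dynamics under a Varying Penalty

We state the assumptions in §3.1, decouple the iteration in §3.2, and derive preliminary convergence estimates in §3.3.

### 3.1 Assumptions

The first assumption holds throughout.

**Assumption 1.** The operator $\mathcal A$ is surjective, and a KKT pair exists.

For a KKT pair $(\bar X,\bar S)$, define the closed convex cones
$$
\begin{gathered}
\mathcal F(\bar X,\bar S):=\{H\in\mathbb E:\ H\bar S=0,\ z^{\mathsf T}Hz\ge0\ \text{for all }z\in\ker\bar X\},\\
\mathcal C_{\mathsf P}(\bar X,\bar S):=\mathcal F(\bar X,\bar S)\cap\ker\mathcal A,\qquad
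\mathcal C_{\mathsf D}(\bar X,\bar S):=\mathcal F(\bar S,\bar X)\cap\operatorname{ran}\mathcal A^*.
\end{gathered}\tag{5}
$$
In the setting of [13, §4.3], $\mathcal C_{\mathsf P}-\mathcal C_{\mathsf D}$ is the cone on which the first-order update vanishes.

Fix a *maximally complementary* pair $(X^\circ,S^\circ)$, meaning a point of the relative interior of $\mathcal X_\star\times\mathcal S_\star$. Every KKT pair satisfies $\operatorname{ran}\bar X\subseteq\operatorname{ran}X^\circ$ and $\operatorname{ran}\bar S\subseteq\operatorname{ran}S^\circ$. The next assumption is used only where stated.

**Assumption 2.** Every $H\in\mathcal C_{\mathsf P}(X^\circ,S^\circ)$ has $\operatorname{ran}H\subseteq\operatorname{ran}X^\circ$, and every $H\in\mathcal C_{\mathsf D}(X^\circ,S^\circ)$ has $\operatorname{ran}H\subseteq\operatorname{ran}S^\circ$.

This says that the stalled directions at $(X^\circ,S^\circ)$ run along the solution sets. It depends only on the two ranges, so the choice of the pair does not matter.

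**Remark 1.** Assumption 2 holds whenever a strictly complementary solution exists. In that case $HS^\circ=0$ gives $\operatorname{ran}H\subseteq\ker S^\circ=\operatorname{ran}X^\circ$, and the dual statement is symmetric.

**Definition 1 (Tame penalties).** Put
$$
\rho_k:=\max\{\sigma_k,\sigma_k^{-1}\},\qquad
\Gamma_k:=\rho_0\exp\Big(\sum_{i<k}\Big|\log\frac{\sigma_{i+1}}{\sigma_i}\Big|\Big).
$$
An *envelope* is a nondecreasing sequence $G_k\ge1$ with $\log G_k=o(\log k)$. A run is *tame with envelope $G$* if $\Gamma_k\le G_k$ for all $k$.

Note that $\rho_k\le\Gamma_k$. The penalties may be chosen adaptively.

### 3.2 Primal–Dual Decoupling

Let $\widehat X_k:=X_k-p_k$ and $\widehat S_k:=S_k-q_k$ be the projections of the iterates onto their affine constraints. Given a reference KKT pair $(\bar X,\bar S)$, write
$$
\begin{gathered}
x_k:=\widehat X_k-\bar X,\qquad s_k:=\widehat S_k-\bar S,\qquad t_k:=(\|x_k\|^2+\|s_k\|^2)^{1/2},\\
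u_k:=\|X_k-\bar X\|,\qquad v_k:=\|S_k-\bar S\|,\\
e_k:=\|p_k\|^2+\|q_k\|^2+2\langle\bar X,S_k\rangle+2\langle X_k,\bar S\rangle\quad(k\ge1).
\end{gathered}
$$
We have $x_k,q_k\in\ker\mathcal A$ and $s_k,p_k\in\operatorname{ran}\mathcal A^*$. Hence $u_k^2=\|x_k\|^2+\|p_k\|^2$ and $v_k^2=\|s_k\|^2+\|q_k\|^2$. All four terms of $e_k$ are nonnegative.

**Lemma 1 (Exact identities).** *The pair $(X_{k+1},S_{k+1})$ is the unique complementary pair with*
$$X_{k+1}-\sigma_kS_{k+1}=\widehat X_k-\sigma_k\widehat S_k.\tag{6}$$
*For every reference pair,*
$$x_{k+1}-x_k=\sigma_kq_{k+1},\qquad s_{k+1}-s_k=\sigma_k^{-1}p_{k+1},\tag{7}$$
$$\|x_k\|^2+\sigma_k^2\|s_k\|^2=u_{k+1}^2+\sigma_k^2v_{k+1}^2+2\sigma_k\big(\langle\bar X,S_{k+1}\rangle+\langle X_{k+1},\bar S\rangle\big),\tag{8}$$
$$t_l^2+\sum_{k<i\le l}e_i\le\Gamma_l^2t_k^2\qquad(l\ge k).\tag{9}$$
*In particular, $t_{k+1}^2=t_k^2-e_{k+1}$ when $\sigma_k=1$.*

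*Proof.* Eliminating $y_{k+1}$ from (2) gives $\sigma_kS_{k+1}=\Pi_+(-Z)$ and $X_{k+1}=\Pi_+(Z)$, where $Z=\widehat X_k-\sigma_k\widehat S_k$. This is (6). Its components in $\ker\mathcal A$ and $\operatorname{ran}\mathcal A^*$ give (7), which is Spingarn's partial-inverse form of the method [17].

For (8), subtract $\bar X-\sigma_k\bar S$ from (6) and take squared norms. Then use $x_k\perp s_k$ and the identity
$$-\langle X-\bar X,S-\bar S\rangle=\langle\bar X,S\rangle+\langle X,\bar S\rangle,$$
which holds for every complementary pair $(X,S)$.

Finally, put $E_k:=(\sigma_k^{-1}\|x_k\|^2+\sigma_k\|s_k\|^2)/\Gamma_k$, so that $t_k^2/\Gamma_k^2\le E_k\le t_k^2$. Dividing (8) by $\sigma_k\Gamma_k$ gives $E_k\ge E_{k+1}+e_{k+1}/\Gamma_k^2$. Summation proves (9). ∎

### 3.3 Convergence and Tail Estimates

We use the following Łojasiewicz inequality [2, Proposition 2.6.2 and Theorem 2.6.6]. If $f,g\ge0$ are continuous semialgebraic functions on a closed semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $g(z)^\nu\le M(1+\|z\|)^{\nu'}f(z)$ for some positive integers $\nu,\nu'$.

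**Lemma 2 (Tails of a tame run).** *Every tame run converges to a KKT pair. Take this limit as the reference pair, and put $R_k:=\sum_{i\ge k}\rho_ie_{i+1}$. Then for all $k\ge0$,*
$$t_k\le M(k+1)^{-\gamma},\qquad \sup_{i\ge k}G_i^4t_i\le Mt_k^{3/4},\qquad R_k\le Mt_k^{3/2}.\tag{10}$$
*The constants $M,\gamma>0$ depend only on the SDP, the envelope, and a bound on the initial point.*

*Proof.* (i) *Convergence.* First use any fixed reference pair, and let $l\ge1$. By (9) with $k=0$, some $i\in\{1,\dots,l\}$ satisfies
$$r_i\le MG_l/\sqrt l,\qquad \|(X_i,S_i)\|\le MG_l.$$
On the set of complementary pairs, the residual and the distance to the KKT set have the same zeros. Since $G_{2l}=l^{o(1)}$, the Łojasiewicz inequality gives $G_{2l}d_i\le Ml^{-\gamma}$ with $\gamma=1/(4\nu)$.

Now apply (9) with the KKT pair nearest to $(X_i,S_i)$ as the reference, so that $t_i\le d_i$. All the points $(\widehat X_k,\widehat S_k)$ with $l\le k\le2l$ lie within $Ml^{-\gamma}$ of that pair. Summing over $l,2l,4l,\dots$ shows that $(\widehat X_k,\widehat S_k)$ converges to a KKT pair, and gives the first bound.

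(ii) *Tails.* Use the limit as the reference. For $i\ge k$ we have both $t_i\le G_it_k$ and $t_i\le M(i+1)^{-\gamma}$. Combining these with exponents $3/4$ and $1/4$ gives
$$G_{2i+1}^4t_i\le Mt_k^{3/4}(i+1)^{-\gamma/8},$$
which proves the second bound. By (9),
$$\sum_{l=i}^{2i}\rho_le_{l+1}\le G_{2i+1}^3t_i^2\le Mt_k^{3/2}(i+1)^{-\gamma/4}.$$
Summing over $i+1=2^a(k+1)$, $a\ge0$, proves the third. In particular $e_k\to0$, so $(X_k,S_k)$ has the same limit. ∎

## 4 Persistence of Stalls

In §4.1 we collect the facts about the semidefinite cone that the analysis needs. In §4.2 we use them to separate tame runs into two types.

### 4.1 Estimates for Complementary Pairs

**Lemma 3 (Stall cone estimates).** *Let $(\bar X,\bar S)$ be a KKT pair, with cones $\mathcal F=\mathcal F(\bar X,\bar S)$ and $\mathcal C_{\mathsf P}=\mathcal C_{\mathsf P}(\bar X,\bar S)$. The following hold for $(X,S)$ in any bounded set of complementary pairs.*

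1. $\|X-\bar X\|\le M\big(\|\Pi_{\mathcal C_{\mathsf P}}(X-\bar X)\|+\|\mathcal P(X-\bar X)\|+\langle X,\bar S\rangle^{1/2}\big)$.
2. *If $H\in\mathcal F$, then* $\langle H,S\rangle\ge-M\|H\|\,\|X-\bar X\|\,\|S-\bar S\|$.
3. *If $H\in\mathcal F$ and $\operatorname{ran}H\subseteq\operatorname{ran}X^\circ$, then* $\langle H,S\rangle\ge-M\|H\|\langle X^\circ,S\rangle^{1/2}\langle\bar X,S\rangle^{1/2}$.

*The symmetric dual statements also hold. In parts 1 and 2, $M$ depends on $(\bar X,\bar S)$ only through the two ranges and a lower bound $\lambda>0$ on the positive eigenvalues of $\bar X+\bar S$.*

*Proof.* Let $Q_+,Q_0,Q_-$ be the orthogonal projectors onto $\operatorname{ran}\bar X$, $\ker(\bar X+\bar S)$ and $\operatorname{ran}\bar S$. Put $Q=Q_++Q_0$.

(1) The matrix $QXQ-\bar X$ lies in $\mathcal F$. Hence
$$\operatorname{dist}(X-\bar X,\mathcal F)\le2\|XQ_-\|\le2\big(\|X\|\langle X,\bar S\rangle/\lambda\big)^{1/2}.$$
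The function $H\mapsto\|\Pi_{\mathcal C_{\mathsf P}}(H)\|+\|\mathcal PH\|+\operatorname{dist}(H,\mathcal F)$ is continuous and positively homogeneous, and it vanishes only at zero. It is therefore at least $c\|H\|$. Take $H=X-\bar X$.

(2) Write $H=Q_0HQ_0+Q_+HQ+Q_0HQ_+$. The first term is positive semidefinite, so $\langle H,S\rangle\ge-2\|H\|\|Q_+SQ\|$. Since $XS=0$ and $\bar SQ=0$,
$$\bar XSQ=-(X-\bar X)(S-\bar S)Q.$$
Thus $\lambda\|Q_+SQ\|\le\|X-\bar X\|\|S-\bar S\|$.

(3) Let $Q^\circ$ project onto $\operatorname{ran}X^\circ$. Repeat the decomposition in (2) with $Q^\circ$ in place of $Q$ and $Q^\circ-Q_+$ in place of $Q_0$. This gives $\langle H,S\rangle\ge-2\|H\|\|Q_+SQ^\circ\|$. Factoring $S=S^{1/2}S^{1/2}$ yields
$$\|Q_+SQ^\circ\|^2\le\operatorname{tr}(Q_+S)\operatorname{tr}(Q^\circ S)\le M\langle\bar X,S\rangle\langle X^\circ,S\rangle.\qquad∎$$

### 4.2 Contracting Runs and Stalled Runs

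From now on, the reference pair of a tame run is its limit, and $\mathcal C_{\mathsf P},\mathcal C_{\mathsf D}$ are the cones at that limit. Define
$$\xi_k:=\|\Pi_{\mathcal C_{\mathsf P}}(x_k)\|,\qquad\eta_k:=\|\Pi_{\mathcal C_{\mathsf D}}(s_k)\|.$$
Since $\mathcal C_{\mathsf P}\subseteq\ker\mathcal A$, the matrices $x_k$ and $X_k-\bar X$ have the same projection onto $\mathcal C_{\mathsf P}$. Lemma 3(1) and its dual give
$$u_k\le M(\xi_k+\sqrt{e_k}),\qquad v_k\le M(\eta_k+\sqrt{e_k})\qquad(k\ge1).\tag{11}$$
If $H\in\ker\mathcal A$ and $\langle H,\bar S\rangle=0$, then (7) gives
$$\langle H,x_{k+1}-x_k\rangle=\sigma_k\langle H,S_{k+1}-\bar S\rangle=\sigma_k\langle H,S_{k+1}\rangle.\tag{12}$$
Apply Lemma 3(2) and maximize over $H\in\mathcal C_{\mathsf P}$ with $\|H\|\le1$. Together with the symmetric argument, this yields
$$\xi_{k+1}\ge\xi_k-M\sigma_ku_{k+1}v_{k+1},\qquad\eta_{k+1}\ge\eta_k-M\sigma_k^{-1}u_{k+1}v_{k+1}.\tag{13}$$

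**Lemma 4 (Persistence).** *There are $A,\tau>0$, depending only on the constants in (10), (11) and (13), with the following property. Put $\mu_k:=\xi_k+\eta_k-AR_k$. If $t_{k_0}\le\tau$ and $\mu_{k_0}>0$, then*
$$2t_k\ge\mu_k\ge\Big(\mu_{k_0}^{-1}+A\sum_{k_0\le i<k}\rho_i\Big)^{-1}\qquad(k\ge k_0).$$

*Proof.* Let $m_k=\xi_k+\eta_k\le2t_k$. By (11) and (13), there are $M_1,M_2$ such that
$$u_k^2+v_k^2\le M_1(m_k^2+e_k),\qquad m_{k+1}\ge m_k-M_2\rho_k(u_{k+1}^2+v_{k+1}^2).$$
Set $A=4M_1M_2$. By (10), for sufficiently small $\tau$ and all $k\ge k_0$,
$$2M_1A^2R_k^2\le t_k^2/2,\qquad A\rho_k|\mu_{k+1}|\le1/2.$$
Use $m_k^2\le2\mu_k^2+2A^2R_k^2$ and $t_k^2\le u_k^2+v_k^2$ to obtain $u_k^2+v_k^2\le4M_1(\mu_k^2+e_k)$ for $k>k_0$. Since $R_k-R_{k+1}=\rho_ke_{k+1}$, it follows that
$$\mu_k\le\mu_{k+1}(1+A\rho_k\mu_{k+1})\qquad(k\ge k_0).$$
The factor in parentheses is positive. So $\mu_k>0$ implies $\mu_{k+1}>0$ and $\mu_{k+1}^{-1}\le\mu_k^{-1}+A\rho_k$. Induction finishes the proof. ∎

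**Proposition 1 (Two alternatives).** *Every tame run satisfies one of the following for all large $k$:*

- *(contraction)* $t_k^2\le Me_k$;
- *(stall)* $t_k\ge c\big/\sum_{i<k}\rho_i$.

*Proof.* If $\mu_k>0$ for infinitely many $k$, Lemma 4 gives the second alternative. Otherwise $\xi_k+\eta_k\le AR_k\le Mt_k^{3/2}$ for all large $k$. Then (11) gives $t_k^2\le M(t_k^3+e_k)$, and the cubic term can be absorbed. ∎

## 5 Crossed Primal–Dual Budgets

We now use Assumption 2. The next result bounds the entire future error of each side by the present error of the other side.

**Proposition 2 (Crossed budgets).** *Under Assumption 2, every tame run satisfies, as $k\to\infty$,*
$$\sum_{i\ge k}\sigma_iv_{i+1}^2\le M\|x_k\|+o(1)\,t_k,\qquad
\sum_{i\ge k}\sigma_i^{-1}u_{i+1}^2\le M\|s_k\|+o(1)\,t_k.\tag{14}$$
*Moreover, $t_k^2\le Mr_k$ for all large $k$.*

*Proof.* (i) *Testing against the maximally complementary pair.* Take $H=X^\circ-\bar X$ in (12) and sum from $k$ to infinity. Since $x_i\to0$, we obtain the first of the bounds
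$$
\begin{aligned}
B_k^{\mathsf P}&:=\sum_{i\ge k}\sigma_i\langle X^\circ,S_{i+1}\rangle\le M\|x_k\|+R_k,\\
B_k^{\mathsf D}&:=\sum_{i\ge k}\sigma_i^{-1}\langle X_{i+1},S^\circ\rangle\le M\|s_k\|+R_k.
\end{aligned}\tag{15}
$$
The second is symmetric.

(ii) *The error has little component along the solution set.* Both $(\bar X,S^\circ)$ and $(X^\circ,\bar S)$ are KKT pairs. Put
$$\mathcal T_{\mathsf P}:=\mathcal C_{\mathsf P}(\bar X,S^\circ),\qquad\mathcal T_{\mathsf D}:=\mathcal C_{\mathsf D}(X^\circ,\bar S).$$
The range inclusions in §3.1 show that $\mathcal T_{\mathsf P}$ lies in both $\mathcal C_{\mathsf P}(\bar X,\bar S)$ and $\mathcal C_{\mathsf P}(X^\circ,S^\circ)$. By Assumption 2, Lemma 3(3) applies to each $H\in\mathcal T_{\mathsf P}$. For $\|H\|\le1$, summing (12) and using Cauchy–Schwarz gives
$$\langle H,x_k\rangle\le M\sum_{i\ge k}\sigma_i\langle X^\circ,S_{i+1}\rangle^{1/2}\langle\bar X,S_{i+1}\rangle^{1/2}\le M(B_k^{\mathsf P}R_k)^{1/2}.$$
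By (10), (15) and symmetry,
$$\|\Pi_{\mathcal T_{\mathsf P}}(x_k)\|^2+\|\Pi_{\mathcal T_{\mathsf D}}(s_k)\|^2\le Mt_k^{5/2}.$$
Apply Lemma 3(1) at $(\bar X,S^\circ)$ and its dual at $(X^\circ,\bar S)$. For $k\ge1$, this gives
$$u_k^2\le M\big(t_k^{5/2}+e_k+\langle X_k,S^\circ\rangle\big),\qquad
v_k^2\le M\big(t_k^{5/2}+e_k+\langle X^\circ,S_k\rangle\big).\tag{16}$$

(iii) *Absorbing the remainder.* Let $\Sigma_{\mathsf P}$ and $\Sigma_{\mathsf D}$ be the two sums in (14), truncated at $i=l$. By (10),
$$\varepsilon_k:=\sup_{i\ge k}\rho_i^2t_{i+1}^{1/2}\to0.$$
Since $\rho_i^{-1}t_{i+1}^2\le\sigma_iv_{i+1}^2+\sigma_i^{-1}u_{i+1}^2$, we have $\sum_{i=k}^l\rho_it_{i+1}^{5/2}\le\varepsilon_k(\Sigma_{\mathsf P}+\Sigma_{\mathsf D})$. Now (15) and (16) give
$$
\begin{aligned}
\Sigma_{\mathsf P}&\le M\big(\|x_k\|+R_k+\varepsilon_k(\Sigma_{\mathsf P}+\Sigma_{\mathsf D})\big),\\
\Sigma_{\mathsf D}&\le M\big(\|s_k\|+R_k+\varepsilon_k(\Sigma_{\mathsf P}+\Sigma_{\mathsf D})\big).
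\end{aligned}
$$
Adding these shows that $\Sigma_{\mathsf P}+\Sigma_{\mathsf D}\le Mt_k$ for large $k$, uniformly in $l$. Substitute this bound back and let $l\to\infty$ to obtain (14).

(iv) *The residual.* For any fixed KKT pair $(X_\star,S_\star)$,
$$\langle X_\star,S_k\rangle+\langle X_k,S_\star\rangle=-\langle\widehat X_k-X_\star,q_k\rangle-\langle p_k,\widehat S_k-S_\star\rangle\le Mr_k.$$
Use this for $(\bar X,\bar S)$ and $(X^\circ,S^\circ)$ in (16). It gives $t_k^2\le M(t_k^{5/2}+r_k)$, which proves the last claim. ∎

## 6 Linear Convergence under Penalty Pulses

We first state the main theorem. Section 6.1 determines the state of a stalled run just before a pulse, and §6.2 shows that this state is incompatible with the pulse. Section 6.3 treats PDHG.

**Definition 2 (Pulse schedule).** Choose starting times $K_j\in\{4,8,12,\dots\}$, integer lengths $1\le N_j\le K_j$, and heights $1\le\Lambda_1\le\Lambda_2\le\cdots$ such that
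$$K_{j+1}\ge8K_j,\qquad\frac{\Lambda_jN_j}{K_j}\to\infty,\qquad\frac{\log\Lambda_j}{\log(K_j/K_{j-1})}\to0.\tag{17}$$
For a base penalty $\sigma>0$, set $\sigma_k=\Lambda_j\sigma$ when $K_j\le k<K_j+N_j$, and $\sigma_k=\sigma$ otherwise. The *monitored* version omits pulse $j$ whenever $r_{K_j}\le K_j^{-3}$.

Schedule (4) satisfies (17). So does the schedule with the same $K_j$, with $N_j=K_j$, and with any nondecreasing heights $1\le\Lambda_j\le j$ that tend to infinity, however slowly.

**Theorem 1 (Linear convergence by penalty updates).** *Suppose that Assumption 2 holds, as it does whenever (1) has a strictly complementary solution. For every pulse schedule, monitored or not, and every initial point, the iterates $(X_k,y_k,S_k)$ of (2) converge R-linearly to a KKT point. The monitored version performs only finitely many pulses.*

Multiplying $C,S_k,y_k$ by $\sigma$ reduces the proof to $\sigma=1$. This changes $r_k$ by at most a constant factor, which does not affect the argument.

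For $K_j\le k<K_{j+1}$ we then have $\Gamma_k\le\prod_{i\le j}\Lambda_i^2$. By (17), $\sum_{i\le j}\log\Lambda_i=o(\log K_j)$, so the run is tame. Also, $\sigma_k=1$ for $K_j/4\le k<K_j$. Finally, (17) implies $\Lambda_j\to\infty$ and $\Lambda_{j-1}K_{j-1}=o(K_j)$. Hence, for large $j$,
$$\sum_{i<K_j}\rho_i\le K_j+2\Lambda_{j-1}K_{j-1}\le2K_j.\tag{18}$$

### 6.1 A Stalled Run before a Pulse

**Lemma 5 (Size of a stall).** *In the setting of Theorem 1, suppose that the stall alternative of Proposition 1 holds. Then for $K=K_j$ and all large $j$,*
$$t_K\le M/K,\qquad\eta_K\ge c/K,\qquad r_K\ge c/K^2.$$

*Proof.* The stall alternative and (18) give $t_K\ge c/K$. The residual bound then follows from Proposition 2.

(i) *The total error.* On $[K/4,K]$ the sequence $t_k$ is nonincreasing. Adding the two budgets gives
$$\sum_{k<i\le K}t_i^2\le Mt_k\qquad(K/4\le k\le K).$$
For $\theta>0$, apply this at the first index with $t_k\in(\theta,2\theta]$. Since the $t_k$ are bounded, at most $M/\theta$ indices in $[K/4,K]$ have values in this range.

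The ranges with $\theta=2^{a-1}t_{K/2}$, $a\ge0$, cover all values taken on $[K/4,K/2]$. Summing the counts gives $K/4\le M/t_{K/2}$. Thus $t_{K/2}\le M/K$, and (8) yields
$$u_k,v_k\le M/K\quad(K/2<k\le K),\qquad\sum_{K/2<k\le K}e_k\le M/K^2.\tag{19}$$

(ii) *The dual component cannot collapse.* For $K/2\le k<K$, combine (11), (13) and (19):
$$\eta_k\le(1+M/K)\eta_{k+1}+(M/K)\sqrt{e_{k+1}}.$$
By Cauchy–Schwarz, the sum of $\sqrt{e_{k+1}}$ over these indices is at most $MK^{-1/2}$. Iteration therefore gives
$$\eta^*:=\max_{K/2\le k\le K}\eta_k\le M\eta_K+MK^{-3/2}.\tag{20}$$

(iii) *The dual component must be present.* By (19), some $k'\in(K/2,3K/4]$ has $e_{k'}\le MK^{-3}$. Then (11) gives $\|s_{k'}\|\le M\eta^*+MK^{-3/2}$. The second budget, applied at $k'$, gives
$$\sum_{k'<i\le K}u_i^2\le M\eta^*+o(1/K).$$
Using (11), (19) and $\eta^*\le M/K$, we also have
$$\sum_{k'<i\le K}v_i^2\le MK(\eta^*)^2+M/K^2\le M\eta^*+M/K^2.$$
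The two left sides add up to at least $(K/4)t_K^2\ge c/K$. Hence $\eta^*\ge c/K$, and (20) proves the claim. ∎

### 6.2 Proof of Theorem 1

(i) *The run does not stall.* Suppose that it does. Fix a large $j$ and write $(K,N,\Lambda)=(K_j,N_j,\Lambda_j)$. Lemma 5 gives $r_K\ge c/K^2$, so pulse $j$ is performed even in the monitored version.

By (8), the quantity $\|x_i\|^2+\Lambda^2\|s_i\|^2$ does not increase during the pulse. Thus, for $K<i\le K+N$,
$$2\Lambda u_iv_i\le u_i^2+\Lambda^2v_i^2\le\Lambda^2t_K^2.$$
The factor $\Lambda$ cancels in the second inequality of (13), and we get
$$\eta_i\ge\eta_{i-1}-M/K^2.$$
Since $\eta_K\ge c/K$, there is $c'>0$, independent of $j$, such that $v_i\ge\eta_i\ge c/(2K)$ during the first $N':=\min\{N,\lfloor c'K\rfloor\}$ steps of the pulse. The first budget, applied at $K$, now gives
$$\Lambda N'\frac{c^2}{4K^2}\le\sum_{i\ge K}\sigma_iv_{i+1}^2\le Mt_K\le\frac MK.$$
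So $\Lambda N'/K$ is bounded as $j\to\infty$. This contradicts (17).

(ii) *The rate.* By Proposition 1, $t_k^2\le Me_k$ for all large $k$. When $\sigma_k=1$, we have $t_{k+1}^2=t_k^2-e_{k+1}$. Hence there is $\theta<1$ such that $t_{k+1}\le\theta t_k$ at every sufficiently late step outside the pulses.

Let $K_j\le k<K_{j+1}$. At least $k/4$ consecutive steps before $k$ are free of pulses: use $[K_j/4,K_j)$ if $k\le3K_j$, and $[2K_j,k)$ otherwise. By (9),
$$t_k\le MG_k\theta^{k/4},\qquad e_{k+1}\le G_{k+1}^2t_k^2.$$
Since $G_k=k^{o(1)}$, the pair $(X_k,S_k)$ converges R-linearly. So does $y_k$, by the last line of (2) and the injectivity of $\mathcal A^*$. In particular $r_{K_j}\le K_j^{-3}$ for all large $j$, so the monitored version eventually omits every pulse. ∎

### 6.3 Extension to PDHG

Fix $\omega>0$ with $\omega\mathcal A\mathcal A^*\preceq I$, and consider
$$
\begin{aligned}
X_{k+1}&=\Pi_+\big(X_k-\sigma_k(C-\mathcal A^*y_{k+1})\big),\\
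y_{k+2}&=y_{k+1}+\omega\big(\sigma_{k+1}^{-1}(b-\mathcal AX_{k+1})-\sigma_k^{-1}\mathcal A(X_{k+1}-X_k)\big).
\end{aligned}\tag{21}
$$
For constant $\sigma_k$, this is PDHG [4] with primal step $\sigma$ and dual step $\omega/\sigma$.

**Corollary 1 (Pulses for PDHG).** *Under Assumption 2, iteration (21) with any unmonitored pulse schedule converges R-linearly to a primal–dual solution from every $(X_0,y_1)$.*

*Proof.* We use the lifting of O'Connor and Vandenberghe [16]. Let $B=(\omega^{-1}I-\mathcal A\mathcal A^*)^{1/2}$, and replace the primal constraint by $\mathcal AX+Bz=b$ with $z$ in the cone $\{0\}$. The dual slack gains a free component. The new constraint operator times its adjoint is $\omega^{-1}I$.

Run (2) on this problem with $z_0=0$, projecting onto the new dual cone in the second line. Eliminating the slack gives (21). Every $y_1$ arises from some initial slack.

Lemma 1 uses only the Moreau decomposition, and Lemma 2 uses only that decomposition and semialgebraicity. Both remain valid. In (5), replace the primal cone $\mathcal F$ by $\mathcal F\times\{0\}$ and the dual one by $\mathcal F\times\mathbb R^m$. The new component contributes nothing to the distances to these cones or to the primal–dual inner products in Lemma 3, so that lemma remains valid as well. The matrix parts of the lifted stall cones are the original cones, so Assumption 2 applies unchanged. The rest of the proof of Theorem 1 uses only these facts. ∎

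### 6.4 Discussion: Insensitive Residuals and a Sensitive Limit

Theorem 1 is consistent with the residual insensitivity found in [13]. The proof never asserts that a pulse lowers the residual. Instead, the pulse speeds up the primal drift toward $X^\circ$ while the dual error that drives it stays almost fixed. The primal iterate then moves too far to end at a point where the stall could persist. A rule that observes only the immediate response of the residuals cannot see this effect.

## 7 Sharpness

Theorem 1 uses unbounded pulse heights and Assumption 2. In §7.1 and §7.2 we show that neither can be removed.

### 7.1 Bounded Penalties

**Theorem 2 (No preset penalty range suffices).** *For every $\Lambda\ge1$, there is an SDP with block sizes $(2,2,1,1)$, four constraints and a strictly complementary solution, with the following property. From each point of a nonempty open subset of $\mathbb E^2$, every sequence $\sigma_k\in[1/\Lambda,\Lambda]$ gives*
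$$d_k=\Theta(1/k),\qquad r_k=\Theta(1/k^2).$$

*Proof.* We construct a region that is invariant under every allowed penalty.

**SDP data.** For $a,a'\in\mathbb R^4$, put
$$Y(a,a'):=\operatorname{diag}\left(\begin{bmatrix}a_1&a_2\\a_2&a_3'\end{bmatrix},\begin{bmatrix}a_1'&a_2'\\a_2'&a_3\end{bmatrix},a_4,a_4'\right).$$
The Frobenius inner product induces the inner product with weights $(1,2,1,1)$ on each copy of $\mathbb R^4$. Let $\mathbf e_i$ denote the coordinate vectors. For a small $\delta>0$, set
$$h=(-1,1,1,0),\qquad g=(\delta,0,\delta^2,1),\qquad L=\operatorname{span}\{h,g\}.$$
Let $\pi$ and $\pi^\perp$ be the orthogonal projections onto $L$ and $L^\perp$. Choose a surjective $\mathcal A:\mathbb E\to\mathbb R^4$ and data such that
$$\ker\mathcal A=Y(L,L^\perp),\qquad\widetilde X=Y(\mathbf e_1,0),\qquad b=\mathcal A\widetilde X,\qquad C=Y(0,\mathbf e_1).$$
Then $\operatorname{ran}\mathcal A^*=Y(L^\perp,L)$, and $(\widetilde X,C)$ is a KKT pair. So is
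$$\big(Y(\mathbf e_1+g,0),\ Y(0,\mathbf e_1+g)\big),$$
and this pair is strictly complementary. In particular, every optimal $X$ has zero $(1,2)$ entry.

The iteration is invariant under exchanging $X$ with $S$, swapping the two arguments of $Y$, and replacing $\sigma$ by $1/\sigma$.

**The invariant region.** The projected iterates have unique representations
$$\widehat X=Y(\mathbf e_1+Uh+\zeta g,\ f'),\qquad\widehat S=Y(f,\ \mathbf e_1+Vh+\zeta'g),$$
with $f,f'\in L^\perp$. Define
$$w=U+V,\qquad F=(0,-UV,V^2,0),\qquad F'=(0,-UV,U^2,0),$$
and put $\kappa=1/(16\Lambda^2)$ and $\beta=\delta^{3/2}$. Let $\Omega$ be the nonempty open region given by

- (a) $0<w<\delta^2$, $\ 2U>(1+\kappa)V$, $\ 2V>(1+\kappa)U$;
- (b) $\|f-\pi^\perp F\|<\beta w^2$ and $\|f'-\pi^\perp F'\|<\beta w^2$;
- (c) $|\zeta|,|\zeta'|<3\Lambda\beta w^2$.

In $\Omega$ we have $U,V>w/3$, and both $V(2U-V)$ and $U(2V-U)$ exceed $\kappa w^2/9$. Below, the constants in $O(\cdot)$ depend only on $\Lambda$, and $\delta$ is chosen small in terms of them. Note that $w^3\le\delta^2w^2$.

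**One step.** Take a point of $\Omega$ and any $\sigma\in[1/\Lambda,\Lambda]$. A superscript $+$ denotes the next iterate. The first block of $\widehat X-\sigma\widehat S$ is
$$\begin{bmatrix}1+O(w)&U+O(w^2)\\U+O(w^2)&-\sigma V+O(w^2)\end{bmatrix}.$$
Its eigenvalues are $1+O(w)$ and $-\sigma V+O(w^2)<0$. The second has eigenvector $(-U+O(w^2),1)$. By (6), in the first block,
$$S^+_{11}=O(w^3),\qquad S^+_{12}=-UV+O(w^3),\qquad X^+_{22}=U^2+O(w^3).$$
By symmetry, the $(2,2)$ entry of the second block of $S^+$ is $V^2+O(w^3)$. Write $S^+=Y(\phi,\phi')$. We have shown that
$$\phi=F+\phi_4\mathbf e_4+O(w^3),$$
and the third block gives $\phi_4=\max\{f_4-\zeta/\sigma,0\}$. The definition of $\widehat S^+$ and (7) give
$$f^+=\pi^\perp\phi,\qquad(U^+-U)h+(\zeta^+-\zeta)g=\sigma\pi\phi.\tag{22}$$

Since $\|h\|^2=4$ and $\mathbf e_4=g-\delta\mathbf e_1-\delta^2\mathbf e_3$,
$$\pi a=\tfrac14\langle h,a\rangle h+a_4\mathbf e_4+O(\delta\|a\|),\qquad\pi^\perp\mathbf e_4=-\delta(\mathbf e_1+h/4)+O(\delta^2).$$
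Also $\langle h,F\rangle=-V(2U-V)$ and $(\pi^\perp F)_4=\langle\pi^\perp\mathbf e_4,F\rangle$. Conditions (b) and (c) therefore imply
$$f_4-\zeta/\sigma=\tfrac\delta4V(2U-V)+O(\beta w^2)>0.$$
Hence $\phi_4=f_4-\zeta/\sigma=O(\delta w^2)$.

The first equation of (22) and the fourth coordinate of the second now give
$$f^+=\pi^\perp F+O(\delta^2w^2),\qquad\zeta^+=\sigma(f_4-f_4^+).\tag{23}$$
The second coordinate, together with symmetry, gives
$$U^+-U=-\frac\sigma4V(2U-V)+O(\delta w^2),\qquad V^+-V=-\frac1{4\sigma}U(2V-U)+O(\delta w^2).\tag{24}$$

**Invariance.** By (24),
$$cw^2\le w-w^+\le Mw^2,\tag{25}$$
and $F^+=F+O(w^3)$. Thus (23) gives
$$\|f^+-\pi^\perp F^+\|=O(\delta^2w^2),\qquad|\zeta^+|\le\Lambda(\beta+O(\delta^2))w^2.$$
Together with their symmetric versions, these show that (b), (c) and $0<w<\delta^2$ are preserved.

It remains to check $\ell:=2U-(1+\kappa)V>0$, since the other inequality in (a) is symmetric. If $\ell\ge\kappa V$, then $\ell^+\ge\kappa w/3-O(w^2)>0$. Otherwise $2U-V<2\kappa V$ and $V/2<U<V$. In that case (24) gives
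$$\ell^+-\ell\ge\Big(\frac1{8\Lambda}-\Lambda\kappa\Big)V^2-O(\delta w^2)=\frac{V^2}{16\Lambda}-O(\delta w^2)>0.$$
So $\Omega$ is invariant.

**Rates.** The initial points with $(\widehat X_0,\widehat S_0)\in\Omega$ form a nonempty open set. From any of them, (25) gives $w_k=\Theta(1/k)$. Applying (8) at $(\widetilde X,C)$ gives $d_{k+1}=O(w_k)$. Conversely,
$$d_k\ge\operatorname{dist}(\widehat X_k,\mathcal X_\star)\ge U_k>w_k/3.$$
Finally, the increments of $\widehat X_k$ and $\widehat S_k$ have norm $\Theta(w_k^2)$ by (b), (c) and (24). Hence $r_{k+1}=\Theta(w_k^2)$ by (7). ∎

### 7.2 Necessity of Assumption 2

**Theorem 3 (Stalls that tame rules cannot remove).** *Suppose that Assumption 2 fails, and fix an envelope $G$. There is a nonempty open set of initial points from which every tame run with envelope $G$ satisfies*
$$\|(X_k,S_k)-(\bar X,\bar S)\|\ge\frac{c}{kG_k}\qquad(k\ge1),$$
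*where $(\bar X,\bar S)$ is the limit of the run.*

*Proof.* By symmetry, assume that the primal condition fails. The subspace
$$\mathcal L:=\{H\in\ker\mathcal A:\operatorname{ran}H\subseteq\operatorname{ran}X^\circ\}$$
contains $\mathcal X_\star-X^\circ$ and is a proper subset of the convex cone $\mathcal C_{\mathsf P}(X^\circ,S^\circ)$. Subtracting a projection onto $\mathcal L$ and normalizing, we find a unit matrix $H\perp\mathcal L$ in this cone.

For small $\theta>0$, consider initial points at distance less than $\theta/2$ from $(X^\circ+\theta H,S^\circ)$. The constants of Lemma 2 are uniform over these runs. Combine (9) at $(X^\circ,S^\circ)$ with (10) to get
$$\|(\bar X,\bar S)-(X^\circ,S^\circ)\|\le2\theta G_l+Ml^{-\gamma}\qquad(l\ge1).$$
For $l=\lceil\theta^{-1/\gamma}\rceil$, the right side is at most $M\theta^{3/4}$. Hence $t_0\le M\theta^{3/4}$ and $R_0\le M\theta^{9/8}$.

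For small $\theta$, the limit has the same ranges as $(X^\circ,S^\circ)$, and its positive eigenvalues are uniformly bounded below. Its stall cones are therefore those of $(X^\circ,S^\circ)$, and the constants $A,\tau$ of Lemma 4 are uniform. Since $H\in\ker\mathcal A$ and $H\perp\mathcal L$,
$$\xi_0\ge\langle H,x_0\rangle=\langle H,X_0-X^\circ\rangle\ge\theta/2.$$
Fix $\theta$ so small that $t_0\le\tau$ and $\mu_0\ge\theta/4$. Lemma 4 with $k_0=0$ and $\sum_{i<k}\rho_i\le kG_k$ completes the proof. ∎

Theorems 1 and 3 together give the following characterization.

**Corollary 2 (Universality of pulse schedules).** *Under Assumption 1, the following are equivalent.*

1. *Assumption 2 holds.*
2. *ADMM with schedule (4) converges R-linearly from every initial point.*
3. *Some penalty rule, whose runs are tame with a common envelope, makes ADMM converge R-linearly from every initial point. The rule may be adaptive and may depend on the SDP.*

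## 8 Future Directions

**Entrance times.** Our proof shows that sufficiently high pulses are incompatible with a stall, but the required height depends on the limit. An estimate of this height from the iterates would help turn Definition 2 into a practical rule.

**Larger penalty variation.** When Assumption 2 fails, Theorem 3 rules out tame schedules. It remains open whether a rule with polynomially large penalties can guarantee superpolynomial convergence on every SDP with a KKT pair.

**Other cones.** Apart from semialgebraicity, the structure of the cone enters through Lemma 3. It would be useful to know which other cones satisfy analogous estimates.

## 9 Conclusion

The penalty parameter alone is enough to remove the sublinear stalls of ADMM on SDPs with a strictly complementary solution. Rare pulses of slowly growing height give R-linear convergence from every initial point, while no preset bounded range can guarantee an error better than order $1/k$. Among tame rules, a single schedule succeeds on exactly the problems on which any rule does.
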